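\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OOB}{\textup{\texttt{OOB}}}

\title{Optimistic Optimization of a Brownian in Two Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the search for the maximum of a Brownian path on $[0,1]$ by adaptive
queries. \citet{gvm} proved that their optimistic algorithm finds it to accuracy
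$\eps$, with probability at least $1-\eps$, after $O(\log^2(1/\eps))$ queries on
average. We give a short proof of the same theorem for the same algorithm. It uses
no Brownian meander and no global high-probability event. A single inequality says
that an upper bound is likely to be valid \emph{given that the algorithm selects
it}. This inequality proves correctness, and it reduces the sample complexity to
the reflection principle.
\end{abstract}

\section{Introduction to a short analysis of Brownian optimization}

Let $W$ be a standard Brownian motion on $[0,1]$ and let $M$ be its maximum. An
algorithm reads values of $W$ one at a time, choosing each location from what it
has seen. It must then return a point $\hat t$ such that $M-W(\hat t)\le\eps$ with
probability at least $1-\eps$. Its \emph{sample complexity} is the number of values
that it reads.

\medskip\noindent\textbf{Motivation }
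The algorithm \OOB{} of \citet{gvm} does this with $O(\log^2(1/\eps))$ queries in
expectation. The reason is easy to state: there are $O(\log(1/\eps))$ relevant
scales, and each costs $O(\log(1/\eps))$ queries. We look for a proof that is not
much longer than this explanation.

\medskip\noindent\textbf{Prior work }
\citet{chh} showed that adaptive queries achieve every polynomial rate,
\citet{gvm} obtained the bound above by adapting the optimistic method of
\citet{munos}, and \citet{wts} studied noisy queries. The only proof of the bound
for \OOB{} that we know is the original one, which has two layers. The first is an
event on which the upper bounds of all dyadic intervals hold at once. The queries
are counted in one way on this event and in another on its complement, whose
probability must be small enough to offset the worst-case cost. The second and
longer layer counts near-optimal points. It cuts the path at its maximizer into two
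Brownian meanders \citep{denisov}, integrates the meander density, and estimates a
sum over four ranges.

\medskip\noindent\textbf{Our contribution }
We remove the first layer and shorten the second to a few lines. The main step is
the comparison
\[
\PP{\OOB\text{ selects the interval }I}\le 2\,\PP{M\le B_I},
\]
where $B_I$ is the upper bound attached to $I$. It has no additive error term, and
its right side does not involve the run of the algorithm. We estimate the right
side by cutting the path at a \emph{fixed} time, which leaves two ordinary Brownian
motions.

\medskip\noindent\textbf{Borrowed ideas }
\citet[Lemma~9]{chh} bound the \emph{error} of their algorithm by conditioning on
the observations and applying the law of the bridge maximum to each current
interval. Inequality~\eqref{eq:partition} below is the same computation, and
Remark~1 of \citet{gvm} also points to a conditional analysis of the error. What we
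add is its use for the \emph{number of queries}, through a decomposition like the
one in the maximal inequalities of L\'evy and Ottaviani. Counting near-optimal
points depth by depth comes from \citet{munos} and \citet{gvm}. Cutting at a fixed
time is the textbook route to the arcsine law \citep[Chapter~5]{mp}, and
\citet[Appendix~C.1]{ota} uses it to study the diameter of the near-optimal set.

\section{The optimistic algorithm for Brownian optimization}

Fix $0<\eps<1/2$. For an interval $[a,b]\subseteq[0,1]$, put
\[
B_{[a,b]}=\max\bigl(W(a),W(b)\bigr)+\eta(b-a),
\qquad\text{where}\qquad
\eta(\delta)=\sqrt{\frac{5\delta}{2}\ln\frac{2}{\eps\delta}}.
\]
Algorithm~\ref{alg} maintains a partition of $[0,1]$ into intervals and halves the
one with the largest bound. As in \citet{gvm}, the point $0$, where $W(0)=0$, is
known from the start. Ties may be broken by any measurable rule based on the values
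seen so far. A randomized rule is covered by conditioning on its independent seed.

\begin{algorithm}[h]
\caption{\OOB{} \citep{gvm}}\label{alg}
\begin{algorithmic}[1]
\STATE query $W(1)$ and set $\cI\gets\{[0,1]\}$
\LOOP
\STATE \emph{select} an interval $I\in\cI$ with the largest $B_I$
\IF{$\eta(|I|)\le\eps$}
\STATE stop and return an endpoint $\hat t_\eps$ of the partition $\cI$ with the
largest value of $W$
\ENDIF
\STATE query $W$ at the midpoint of $I$ and replace $I$ in $\cI$ by its two halves
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Guarantees: \OOB{} is accurate and makes few queries}

Let $N_\eps$ be the number of queries made by \OOB. The following is Theorem~1 of
\citet{gvm}, with an explicit constant that we have not optimized.

\begin{theorem}\label{thm}
For every $0<\eps<1/2$,
\[
\PP{M-W(\hat t_\eps)>\eps}\le\eps
\qquad\text{and}\qquad
\EE{N_\eps}\le 3300\ln^2(1/\eps).
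\]
\end{theorem}

\section{Analysis and the short proof of the theorem}

We use two textbook forms of the reflection principle. First, $\max_{[0,t]}W$ has
the law of $|W(t)|$ \citep[Theorem~2.21]{mp}. Bounding the Gaussian density by its
value at zero gives, for $t,x>0$,
\begin{equation}\label{eq:max}
\PP{\max_{[0,t]}W\le x}\le x\sqrt{\frac{2}{\pi t}}.
\end{equation}
Second, let $\cF$ be generated by the values of $W$ at finitely many deterministic
times, among which $a<b$ are consecutive. Given $\cF$, the path on $[a,b]$ is a
Brownian bridge, so for $y\ge\max(W(a),W(b))$ we have \citep[Section~4.3]{ks}
\begin{equation}\label{eq:bridge}
\PP{\max_{[a,b]}W>y\;\middle|\;\cF}
=\exp\left(-\frac{2\,(y-W(a))\,(y-W(b))}{b-a}\right).
\end{equation}

Let $\cD_h$ be the set of intervals $[k/2^h,(k+1)/2^h]$ with $0\le k<2^h$, which we
say have \emph{depth} $h$. Write $\eta_h=\eta(2^{-h})$ and let $H$ be the least $h$
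with $\eta_h\le\eps$. Since $\ln u\le\sqrt u$, we have
$\eta(\delta)^2\le5\sqrt{\delta/(2\eps)}$. For $\delta\le\eps^9$, this is at most
$5\eps^4/\sqrt2\le\eps^2$. Hence
\begin{equation}\label{eq:H}
H\le\lceil 9\log_2(1/\eps)\rceil\le10\log_2(1/\eps).
\end{equation}
A selected interval is split if its depth is less than $H$, and it ends the run if
its depth is $H$. Thus no interval is selected twice, the run is finite, and
exactly one interval of depth $H$ is selected.

\begin{definition}
For a dyadic interval $I$, let $S_I$ be the event that \OOB{} selects $I$ at some
round.
\end{definition}

The first lemma is used for both halves of the theorem.

\begin{lemma}\label{lem:select}
For every dyadic interval $I$, we have $\PP{S_I\cap\{M>B_I\}}\le\eps\,\PP{S_I}$.
\end{lemma}

\begin{proof}
Fix a deterministic partition $\cP$ of $[0,1]$ into dyadic intervals of depth at
most $H$, and let $\cF_\cP$ be generated by the values of $W$ at its endpoints. For
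$J\in\cP$, the bound $B_J$ is $\cF_\cP$-measurable and exceeds the values of $W$ at
both ends of $J$ by at least $\eta(|J|)$. By \eqref{eq:bridge},
\begin{equation}\label{eq:partition}
\PP{M>\max_{J\in\cP}B_J\;\middle|\;\cF_\cP}
\le\sum_{J\in\cP}e^{-2\eta(|J|)^2/|J|}
=\sum_{J\in\cP}\left(\frac{\eps|J|}{2}\right)^5
\le\eps\sum_{J\in\cP}|J|=\eps.
\end{equation}
Let $S_{I,\cP}$ be the event that $I$ is selected at a round when $\cI=\cP$. This
event belongs to $\cF_\cP$. Indeed, to decide it, run \OOB{} on the values at the
endpoints of $\cP$, and answer no if it stops or requests any other value before
reaching $\cP$. On $S_{I,\cP}$, the selection rule gives $B_I=\max_{J\in\cP}B_J$.
Integrating \eqref{eq:partition} over this event yields
\[
\PP{S_{I,\cP}\cap\{M>B_I\}}\le\eps\,\PP{S_{I,\cP}}.
\]
As $S_I$ is the disjoint union of the events $S_{I,\cP}$, summing over $\cP$ proves
the lemma.
\end{proof}

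At depth $H$, the lemma gives the first half of the theorem.

\begin{proposition}\label{prop:pac}
$\PP{M-W(\hat t_\eps)>\eps}\le\eps$.
\end{proposition}

\begin{proof}
Exactly one of the events $S_I$ with $I\in\cD_H$ occurs, and on it
$B_I\le W(\hat t_\eps)+\eta_H\le W(\hat t_\eps)+\eps$. Therefore,
\[
\PP{M-W(\hat t_\eps)>\eps}
\le\sum_{I\in\cD_H}\PP{S_I\cap\{M>B_I\}}
\le\eps\sum_{I\in\cD_H}\PP{S_I}=\eps.\qedhere
\]
\end{proof}

For the second half, we count the grid points whose values are close to $M$.

\begin{definition}
A point $t\in[0,1]$ is \emph{$x$-near-optimal} if $W(t)\ge M-x$.
\end{definition}

\begin{lemma}\label{lem:near}
For every integer $n\ge1$ and every $x>0$,
\[
\sum_{k=1}^{n-1}\PP{k/n\text{ is $x$-near-optimal}}\le2x^2n.
\]
\end{lemma}

\begin{proof}
Fix $0<t<1$. The processes $s\mapsto W(t-s)-W(t)$ on $[0,t]$ and
$s\mapsto W(t+s)-W(t)$ on $[0,1-t]$ are independent standard Brownian motions. The
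point $t$ is $x$-near-optimal exactly when neither exceeds $x$. By \eqref{eq:max},
\[
\PP{t\text{ is $x$-near-optimal}}\le2x^2f(t),
\qquad\text{where}\qquad f(t)=\frac{1}{\pi\sqrt{t(1-t)}}.
\]
The arcsine density $f$ is convex, so $f(k/n)$ is at most the average of $f$ over
the interval of length $1/n$ centered at $k/n$. These intervals do not overlap, so
$\sum_{k=1}^{n-1}f(k/n)\le n\int_0^1f=n$.
\end{proof}

We now apply Lemma~\ref{lem:select} at the depths less than $H$.

\begin{proposition}\label{prop:cost}
$\EE{N_\eps}\le3300\ln^2(1/\eps)$.
\end{proposition}

\begin{proof}
Let $h<H$ and $I\in\cD_h$. Lemma~\ref{lem:select} gives
$\PP{S_I}\le\PP{M\le B_I}+\eps\,\PP{S_I}$. Since $\eps<1/2$,
\[
\PP{S_I}\le2\,\PP{M\le B_I}.
\]
The event $\{M\le B_I\}$ says that an endpoint of $I$ is $\eta_h$-near-optimal. The
points $0$ and $1$ are each an endpoint of one interval of $\cD_h$, and we bound
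their probabilities by $1$. Every other point $k/2^h$ is an endpoint of two. By
Lemma~\ref{lem:near} with $n=2^h$,
\[
\sum_{I\in\cD_h}\PP{S_I}
\le2\left(2+4\eta_h^2\,2^h\right)
=4+20\ln\frac{2^{h+1}}{\eps}
\le4+220\ln(1/\eps),
\]
where we used $2^{h+1}\le2^H\le\eps^{-10}$ from \eqref{eq:H}. After its first
query, \OOB{} makes one query for each selected interval of depth less than $H$.
Using \eqref{eq:H} again, and then $\ln(1/\eps)>\ln2$, we get
\[
\EE{N_\eps}=1+\sum_{h<H}\sum_{I\in\cD_h}\PP{S_I}
\le1+10\log_2(1/\eps)\bigl(4+220\ln(1/\eps)\bigr)
\le3300\ln^2(1/\eps).\qedhere
\]
\end{proof}

Propositions~\ref{prop:pac} and~\ref{prop:cost} are the two claims of
Theorem~\ref{thm}, so the proof is complete.

\section{Conclusion and possible extensions}

Both guarantees of \OOB{} come from one property: a selected bound is likely to lie
above the maximum. The runs on which a bound fails need no separate treatment,
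because they account for at most an $\eps$-fraction of each selection probability.
For the same reason, there is no worst-case cost to offset. The factor $5/2$ in
$\eta$ can be replaced by any fixed $\kappa\ge1/2$, since \eqref{eq:partition} only
needs $(\eps|J|/2)^{2\kappa}\le\eps|J|$. Only the numerical constants change.

The passage from \eqref{eq:partition} to Lemma~\ref{lem:select} uses nothing about
Brownian motion. For any continuous process whose bounds are computed from endpoint
values and satisfy \eqref{eq:partition}, the expected number of intervals selected
at depth $h$ is at most $2\sum_{I\in\cD_h}\PP{M\le B_I}$. To bound the sample
complexity for such a process, it remains to find a replacement for
Lemma~\ref{lem:near}.

\end{document}
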